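# The Limits of Tractable Relational Reachability over Memoryless Deterministic Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relational reachability properties compare a weighted sum of reachability probabilities in a Markov decision process (MDP) with a threshold. Over memoryless deterministic schedulers, Gerlach et al. identified three tractable cases and asked whether disequality can be NP-hard. We show that it can, with the largest possible gap: it is NP-hard to tell whether two states reach an absorbing target with equal probability under all such schedulers, or with probabilities 1 and 0 under one of them. We then determine how far the tractable cases extend. Fix the comparison operator, the coefficients, and which probabilities under the same scheduler share an initial state or a target, and leave the threshold in the input. Every resulting problem is in PTIME or strongly NP-complete, according to an explicit criterion. For exact disequality with absorbing targets, the criterion includes two further tractable cases: equally signed coefficients, and MDPs that stop almost surely.

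## 1 Introduction

In a Markov decision process (MDP), a scheduler picks actions and chance picks successor states. The simplest schedulers are *memoryless and deterministic* (MD): they fix one action per state. They suffice to optimize a single reachability probability, and the tools HyperProb and HyperPAYNT for probabilistic hyperproperties search only among them [3, 4].

Gerlach, Winkler, Ábrahám, Bonakdarpour and Junges [1] introduced *relational reachability* properties, which compare several reachability probabilities. Over general schedulers, they check every property with a fixed number of targets in polynomial time. Over MD schedulers, they prove that equality is NP-hard, list three tractable cases of inequality and disequality, and leave open whether any disequality variant is NP-hard. The simplest open instance is:

> *Does some MD scheduler reach the target with different probabilities from two given states?*

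*We show that this question is NP-complete, and we locate the boundary of tractability among all linear forms of this kind.*

**Motivating example.** A packet travels along relays $1,\dots,N$. At each relay, the scheduler picks a drop probability of $1/4$ or $1/2$. A surviving packet moves left or right with equal probability, and positions $0$ and $N+1$ are absorbing. We ask whether the line is equally reliable in both directions:
$$\forall\sigma.\ \Pr\nolimits^\sigma_1(\Diamond\{N+1\})=\Pr\nolimits^\sigma_N(\Diamond\{0\}).$$
A scheduler that remembers where the packet started violates this property. Every MD scheduler satisfies it, because a crossing and its reversal visit each relay equally often. So an analysis over general schedulers does not answer the MD question, even when every run stops.

**Computational complexity.** For each scheduler variable, we arrange its coefficients in a matrix $Q$, with rows for initial states and columns for targets. We call $Q$ *aligned* if its rows are positive multiples of one another, and *unisigned* if $Q\ge0$ or $Q\le0$. We write $\|Q\|=\sum_{i,j}|Q_{ij}|$. An MDP is *stopping* if every scheduler almost surely reaches an absorbing state from every state. Table 1 gives the classification.

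**Table 1.** The problem is in PTIME if every coefficient matrix satisfies the stated condition, and strongly NP-complete otherwise (Theorem 1). The matrices and $\varepsilon$ are fixed, and the threshold is part of the input.

| Operator | MDPs | Absorbing targets | Arbitrary targets |
|---|---|---|---|
| $\ge$, $>$, $\not\approx_\varepsilon$ ($\varepsilon>0$) | all, or stopping | aligned | aligned, one column |
| $\approx_\varepsilon$ ($\varepsilon\ge0$) | all, or stopping | aligned, $\lVert Q\rVert\le2\varepsilon$ | aligned, one column, $\lVert Q\rVert\le2\varepsilon$ |
| $\ne$ | all | aligned or unisigned | aligned, one column |
| $\ne$ | stopping | no condition | one column |

The condition "aligned, one column" is case (c) of [1, Theorem 6]. For inequality and disequality on unrestricted MDPs and targets, that case therefore cannot be enlarged in our setting unless P = NP.

**Summary and contributions.** Our main result is the dichotomy in Table 1, stated formally in Section 3. Section 4 proves the upper bounds. Section 5 proves the lower bounds, including the gap between 1 and 0, and settles the entries of [1, Table 1] for which hardness or strong hardness was open. Section 6 discusses related work and the origin of our techniques.

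## 2 Preliminaries

An MDP $\mathcal M=(S,\mathit{Act},\mathbf P)$ has finitely many states and actions and rational transition probabilities. Each state $s$ has a nonempty set $\mathit{Act}(s)$ of enabled actions. A state is *absorbing* if all its actions return to it with probability 1, and a set is absorbing if all its states are. An MDP is *acyclic* if its only cycles are the loops at absorbing states.

A *memoryless* scheduler assigns to each state a distribution over its enabled actions. It is *fully mixed* if all these actions have positive probability, and *MD* if each distribution is a point mass. We write $\Pr^\sigma_s(\Diamond T)$ for the probability of reaching $T$ from $s$ under $\sigma$. **Schedulers are MD unless stated otherwise.**

An *end component* is a nonempty set of states, with a nonempty set of actions for each, that is closed and strongly connected under these actions. Every state has a path to an end component, and the maximal end components are disjoint and computable in polynomial time. An MDP is stopping iff only absorbing states lie in end components. See [5, Ch. 10] for background.

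We write $r\approx_\varepsilon r'$ for $|r-r'|\le\varepsilon$, with $\varepsilon\ge 0$ rational, so $\ne$ is $\not\approx_0$. *Strong* NP-hardness means hardness with all numerators and denominators written in unary.

For a matrix $M$, we write $M[I,J]$ for the submatrix with rows $I$ and columns $J$, and $M[J]=M[J,J]$. A square matrix is *irreducible* if the digraph of its nonzero entries is strongly connected. We use Jacobi's identity $\det M^{-1}[I,J]=\pm\det M[J^c,I^c]/\det M$.

## 3 Problem Statement

A *block* is a nonempty rational matrix without zero rows or columns. Given a state $s_i$ for each row and a target set $T_j$ for each column, a block $Q$ defines
$$f_Q(\sigma)=\sum_{i,j}Q_{ij}\cdot\Pr\nolimits^\sigma_{s_i}(\Diamond T_j).$$
A *template* is a tuple $\mathcal Q=(Q^1,\dots,Q^n)$ of blocks. Fix a template and an operator ${\bowtie}\in\{\ge,>,\approx_\varepsilon,\not\approx_\varepsilon\}$.

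> **Problem RelReach$_{\rm MD}(\mathcal Q,\bowtie)$:** Given an MDP, initial states and target sets for each block, and $q\in\mathbb Q$, decide whether
> $$\exists\sigma_1,\dots,\sigma_n.\quad f_{Q^1}(\sigma_1)+\dots+f_{Q^n}(\sigma_n)\ \bowtie\ q.$$

The states and targets need not be distinct. An instance may use the same state or target in different blocks, but a template cannot require this.

**Example 1.** The form $\Pr^\sigma_{s_1}(\Diamond T)-\Pr^\sigma_{s_2}(\Diamond T)$ is the column $(1,-1)^\top$, which is not aligned. The form $\Pr^\sigma_s(\Diamond T_1)-\Pr^\sigma_s(\Diamond T_2)$ is the aligned row $(1,-1)$. The relay line uses $\mathrm{diag}(1,-1)$. The three cases of [1, Theorem 6] are $1\times1$ blocks, single rows with absorbing targets, and aligned single columns.

**Theorem 1 (Dichotomy).** *In each setting of Table 1, RelReach$_{\rm MD}(\mathcal Q,\bowtie)$ is in PTIME if every block of $\mathcal Q$ satisfies the condition given there. Otherwise it is strongly NP-complete.*

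Membership in NP holds by [1, Theorem 4]. The two halves of the dichotomy are Theorems 2 and 4 below.

## 4 Verifying the Tractable Templates Efficiently

Different blocks have independent schedulers, so we give each block its own copy of the MDP. If a block has one column, we make its target absorbing. This preserves its values and keeps a stopping MDP stopping. *We may thus assume throughout this section that all targets are absorbing.*

### 4.1 Aligned Blocks

**Lemma 1.** *For aligned $Q$, the minimum and maximum of $f_Q$ are computable in polynomial time.*

*Proof.* Write $Q_{ij}=\lambda_ir_j$ with $\lambda$ a probability distribution. Add a state $\hat s$ that moves to $s_i$ with probability $\lambda_i$. Then $f_Q(\sigma)=\sum_jr_j\Pr^\sigma_{\hat s}(\Diamond T_j)$. With one initial state and absorbing targets, the extrema of such a sum over all schedulers are attained by MD schedulers and are computable in polynomial time [1, Lemmas 2 and 3, Theorem 6(b)]. ∎

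### 4.2 Exact Disequality on Stopping MDPs

For $\ne$, it suffices to decide whether $f=f_Q$ is constant. On stopping MDPs we do this in four steps.

#### Step 1: Translate schedulers into principal minors.

For a memoryless scheduler $x$, let $P(x)$ be the induced transition matrix with the rows of absorbing states set to zero. The matrix $I-P(x)$ is invertible iff, under $x$, every state has a path to an absorbing state. In that case, the $(s,t)$ entry of the inverse is $\Pr^x_s(\Diamond\{t\})$ for absorbing $t$. Hence
$$f(x)=\operatorname{tr}\big(C\,(I-P(x))^{-1}\big),\qquad C_{ts}=\sum_{i,j\,:\ s_i=s,\ t\in T_j}Q_{ij}.$$

**Lemma 2.** *Consider any MDP in which every state has a path to an absorbing state. If $f=\gamma$ on all MD schedulers, then $f=\gamma$ on all fully mixed memoryless schedulers.*

*Proof.* Let $D(x)=\det(I-P(x))$ and $h(x)=\operatorname{tr}(C\operatorname{adj}(I-P(x)))-\gamma D(x)$. Where $D\neq0$ we have $h=D\cdot(f-\gamma)$, and this includes all fully mixed $x$. By continuity, $|h|\le(\|Q\|+|\gamma|)\,|D|$ on all memoryless schedulers.

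So $h$ vanishes on each MD scheduler, either because $D=0$ or because $f=\gamma$. Since $h$ is affine in the distribution chosen at each state, it vanishes on all memoryless schedulers. ∎

We compute with dual numbers $\mathbb R[\tau]/(\tau^2)$. Call a pair $(K,W)$ of real square matrices *stationary* if every principal minor of $K+\tau W$ is real, that is, has $\tau$-coefficient zero.

**Lemma 3.** *For a stopping MDP, one can compute in polynomial time a rational pair $(K,W)$ that is stationary iff $f$ is constant on MD schedulers.*

*Proof.* Fix an MD scheduler $\sigma_0$. Describe a memoryless scheduler by the probabilities $x_e$ of the pairs $e=(s,\alpha)$ with $s$ non-absorbing and $\alpha\in\mathit{Act}(s)\setminus\{\sigma_0(s)\}$. These vectors form a full-dimensional polytope.

With $D_x=\mathrm{diag}(x)$, we have $P(x)=P(0)+UD_xV$. Here column $e$ of $U$ is the unit vector of $s$, and row $e$ of $V$ is $\mathbf P(s,\alpha,\cdot)-\mathbf P(s,\sigma_0(s),\cdot)$. Put
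$$\Phi=(I-P(0))^{-1},\qquad K=V\Phi U,\qquad W=V\Phi C\Phi U.$$
On the polytope, $\det(I-KD_x)=\det\Phi\cdot\det(I-P(x))\neq0$. The Woodbury identity gives $f(x)-f(0)=\operatorname{tr}(WD_x(I-KD_x)^{-1})$. Therefore
$$\det\big(I-(K+\tau W)D_x\big)=\det(I-KD_x)\cdot\big(1-\tau(f(x)-f(0))\big).$$
The left side is a polynomial in $x$ whose coefficients are, up to sign, the principal minors of $K+\tau W$. If these are real, then $f$ is constant. Conversely, if $f$ is constant on MD schedulers, then by Lemma 2 the $\tau$-part of the polynomial vanishes on an open set, and hence identically. ∎

#### Step 2: Pass to a regular matrix.

There are exponentially many principal minors. Following the approach of Aravind et al. [6], we first pass to a matrix for which the small ones suffice.

**Definition 1.** A real square matrix $G$ is *regular* if its off-diagonal entries are nonzero and the following holds for all distinct $a,b,c,d,v$: if $G[ab,cd]$ has rank one, then so does $G[abv,cd]$ or $G[ab,cdv]$.

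**Lemma 4.** *For irreducible rational $K$, one can compute in polynomial time a diagonal matrix $Y$ such that $G=(Y+K)^{-1}$ exists and is regular. For every $W$, the pair $(K,W)$ is stationary iff $(G,GWG)$ is.*

*Proof.* Let $K$ have order $\ell$ and let $Y=\mathrm{diag}(y)$. Consider the polynomials $\det(Y+K)$ and $\det(Y+K)\det G[I,J]$, for disjoint $I,J$ with $|I|=|J|\in\{1,2\}$. There are $r=O(\ell^4)$ of them. Up to sign they are minors of $Y+K$, so each is affine in every $y_v$.

Start with $Y=\theta I$ for some $\theta\in\{0,\dots,\ell\}$ with $\det(Y+K)\ne0$. Suppose one of the polynomials $p$ has $p(y)=0\neq\partial_vp(y)$ for some $v$. Then reset $y_v$ to a value in $\{0,\dots,r\}$ at which $p$ and all previously nonzero polynomials are nonzero. This is possible because each excludes at most one value. After at most $r$ rounds, each of the listed minors $\det G[I,J]$ that vanishes also has vanishing partial derivatives.

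We have $\partial_vG_{ij}=-G_{iv}G_{vj}$. So for $i\ne j$, $G_{ij}=0$ implies $G_{iv}G_{vj}=0$ for all $v$. Hence shortest paths between distinct indices in the digraph of $G$ have length one. As the inverse of an irreducible matrix, $G$ is irreducible, so its off-diagonal entries are nonzero. If $\det G[ab,cd]=0$, then expanding the derivative gives
$$0=-G_{ac}\,\partial_v\det G[ab,cd]=(G_{ac}G_{bv}-G_{av}G_{bc})(G_{ac}G_{vd}-G_{ad}G_{vc}).$$
Thus $G$ is regular.

Having only real principal minors is preserved by adding a real diagonal matrix and, by Jacobi's identity, by inversion. The last claim follows from $(Y+K+\tau W)^{-1}=G-\tau GWG$. ∎

#### Step 3: Reduce to minors of order four.

*Throughout this step, $H$ is a matrix of dual numbers whose real part $G$ is regular and whose principal minors of order at most four are real.* We show that all its principal minors are real.

For $i\ne j$, write $H_{ij}=G_{ij}(1+\tau w_{ij})$. The minors of orders one and two show that the diagonal is real and that $w_{ji}=-w_{ij}$. Call a triple $ijk$

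- *red* if $G_{ij}G_{jk}G_{ki}-G_{ik}G_{kj}G_{ji}\ne0$, and
- *blue* if $w_{ij}+w_{jk}+w_{ki}\neq0$.

The product of these two quantities is the $\tau$-coefficient of $\det H[ijk]$, so **no triple is both red and blue**. A set is *mixed* if it contains triples of both colours. We call $ab|cd$ a *mixed quadruple* if $abc,abd$ are red and $acd,bcd$ are blue.

A *split* of a set $J$ is a partition $(X,Z)$ with $|X|,|Z|\ge2$ such that all $2\times2$ minors of $H[X,Z]$ and $H[Z,X]$ vanish.

We may *rescale* an index $i$ by multiplying row $i$ by $\rho(1+\tau\varphi)$ and column $i$ by $\kappa(1-\tau\varphi)$, for real $\varphi$ and nonzero real $\rho,\kappa$. This preserves regularity, colours, splits, and which principal minors are real. To *normalise at $c$* is to rescale the other indices so that $H_{ic}=H_{ci}=1$ for all $i\neq c$.

After normalising at $c$, the triple $cij$ is red iff $G_{ij}\ne G_{ji}$, and blue iff $w_{ij}\neq0$. We give the edge $ij$ the colour of this triple. In particular, if a set containing $c$ has a triple of some colour, then it has one of that colour through $c$.

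We say that $z\notin X$ *separates* $X$ if the pair $(H_{xz},H_{zx})$ is not the same for all $x\in X$. After normalising at $c\in J$, a *module* of $J$ is a set $X\subseteq J\setminus\{c\}$ that no element of $J\setminus X$ separates. A partition $(X,Z)$ of $J$ with $c\in Z$ and $|X|,|Z|\ge2$ is then a split iff $X$ is a module.

**Lemma 5.** *Every mixed set contains a mixed quadruple. For every mixed quadruple $ab|cd$, the partition $(\{a,b\},\{c,d\})$ is a split of $\{a,b,c,d\}$.*

*Proof.* Normalise at an element $o$ of the mixed set. There are then edges of both colours. If a red edge meets a blue edge, their endpoints together with $o$ form a mixed set of size four. Otherwise, take any red edge and any blue edge. The four edges between them are uncoloured, so their endpoints form a mixed set of size four.

A set of size four cannot have exactly one triple of a given colour, as we see by normalising at the remaining element. So our set has two triples of each colour and is a mixed quadruple.

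Now let $ab|cd$ be a mixed quadruple and normalise at $c$. Then $G_{ab}\ne G_{ba}$, $w_{ab}=0$, $G_{ad}=G_{da}$ and $G_{bd}=G_{db}$. Since $abd$ is not blue, $w_{ad}=w_{bd}$. This common value $\omega$ is nonzero because $acd$ is blue.

In $\det H[abcd]$, the permutations other than the six 4-cycles have a real sum. The 4-cycles contribute the $\tau$-coefficient
$$-\omega\,(G_{ab}-G_{ba})(G_{bd}-G_{ad}).$$
Hence $G_{ad}=G_{bd}$, and $d$ does not separate $\{a,b\}$. ∎

**Lemma 6.** *For every mixed quadruple $ab|cd$ in a set $J$, there is a split $(X,Z)$ of $J$ with $a,b\in X$ and $c,d\in Z$.*

*Proof.* Take a counterexample with $|J|$ minimal and normalise at $c$. By minimality and Lemma 5, every mixed proper subset of $J$ has a split.

Start with $A=\{a,b\}$, which $d$ does not separate. Since $(A,J\setminus A)$ is not a split, some $v\in J\setminus(A\cup\{c,d\})$ separates $A$. If $d$ does not separate $A\cup\{v\}$, add $v$ to $A$ and repeat. We end with $A$ and $v$ such that:

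1. $v$ separates $A$, and $d$ separates $A\cup\{v\}$ but not $A$;
2. the only module of $A\cup\{c\}$ containing $a$ and $b$ is $A$.

*Claim: $A\cup\{c\}$ has no split.* Otherwise it has a module $M$ with $2\le|M|<|A|$. By (2), $M$ does not contain both $a$ and $b$. By (1), there are $x\in M$ and $y\in A\setminus M$ such that $v$ separates $\{x,y\}$. Let $\pi:A\to A$ send $M$ to $x$ and fix all other elements. Then $H_{ij}=H_{\pi(i)\pi(j)}$ whenever $\pi(i)\neq\pi(j)$.

Since neither $c$ nor $d$ separates $A$, the quadruple $\pi(a)\pi(b)|cd$ is mixed. By minimality, $\pi(A)\cup\{v,c,d\}$ has a module $X'$ that contains $\pi(a),\pi(b)$ and avoids $d$. The preimage of $X'\cap\pi(A)$ is a module of $A\cup\{c\}$, so (2) gives $\pi(A)\subseteq X'$. As $v$ separates $\{x,y\}$, also $v\in X'$. But then $d$ separates $X'$, a contradiction. This proves the claim.

So $A\cup\{c\}$ is not mixed. It contains the red triple $abc$, and hence $w=0$ on it. Rescale $d$ so that $H_{xd}=H_{dx}=1$ for all $x\in A$. Then $A\cup\{d\}$ has no split either, and (1) gives
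$$(H_{vd},H_{dv})\ne(1,1)=(H_{vc},H_{cv}).\tag{3}$$
Since $acd$ is blue, $w_{cd}\ne0$ and $G_{cd}=G_{dc}$. Applying regularity to the all-ones matrices $G[xx',cd]$ and $G[cd,xx']$, for distinct $x,x'\in A$, gives
$$G_{vd}=1\quad\text{or}\quad G_{xv}\text{ is constant for }x\in A,\tag{4}$$
$$G_{dv}=1\quad\text{or}\quad G_{vx}\text{ is constant for }x\in A.\tag{5}$$

*Case 1: $w_{vx}=0$ for all $x\in A\cup\{c,d\}$.* Then $vcd$ is blue and hence not red, so $G_{vd}=G_{dv}$. By (3), this value is not 1. By (4) and (5), $v$ does not separate $A$, a contradiction.

*Case 2: otherwise.* Since $w_{vc}=0$, the function $w_{v\,\cdot}$ is non-constant on $A\cup\{o\}$ for some $o\in\{c,d\}$. For any such $o$, the set $A\cup\{v,o\}$ is mixed, so it has a split $(X,Z)$ with $o\in Z$. If $2\le|X\cap A|<|A|$, deleting $v$ gives a split of $A\cup\{o\}$. If $A\subseteq X$, then $Z=\{v,o\}$ and $v$ does not separate $A$. Both are impossible, so $X=\{x_o,v\}$ for some $x_o\in A$. Thus
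$$H_{vy}=H_{vo}H_{x_oy},\qquad H_{yv}=H_{ov}H_{yx_o}\qquad\text{for all }y\in A\setminus\{x_o\}.\tag{6}$$
In particular, $w_{vy}=w_{vo}$ for these $y$, and so $w_{vx_o}\ne w_{vo}$. Hence $w_{v\,\cdot}$ is already non-constant on $A$, and these conclusions hold for both $o=c$ and $o=d$.

If $x_c=x_d$, then (6) contradicts (3). So $x_c\ne x_d$, and $w_{vd}=w_{vx_c}\ne w_{vc}$. A third element $y\in A$ would give $w_{vc}=w_{vy}=w_{vd}$. Therefore $A=\{a,b\}$, say with $x_c=a$ and $x_d=b$. Now (6) yields
$$G_{vb}=G_{ab},\qquad G_{bv}=G_{ba},\qquad G_{va}=G_{vd}G_{ba},\qquad G_{av}=G_{dv}G_{ab}.$$
The triple $vac$ is blue, so $G_{va}=G_{av}$. Either alternative of (4) makes this common value equal to $G_{ba}$. Either alternative of (5) makes it equal to $G_{ab}$. This is impossible because $abc$ is red. ∎

**Lemma 7.** *All principal minors of $H$ are real.*

*Proof.* We show by induction on $|J|$ that $\det H[J]$ is real. Normalise at an element of $J$. If $J$ has no blue triple, then $H[J]$ is real. If $J$ has no red triple, then $G[J]$ is symmetric. In that case, substituting $-\tau$ for $\tau$ transposes $H[J]$, so its determinant is real.

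Otherwise, Lemmas 5 and 6 give a split $(X,Z)$ of $J$. Normalise at some $z\in Z$ and rescale the other indices of $Z$, so that $H[X,Z]$ and $H[Z,X]$ are all-ones matrices. Let $e_X$ and $e_Z$ be the sums of the entries of $\operatorname{adj}H[X]$ and $\operatorname{adj}H[Z]$. The Schur complement formula gives the polynomial identities
$$\det H[J]=\det H[X]\det H[Z]-e_Xe_Z,\qquad\det H[X\cup\{z\}]=H_{zz}\det H[X]-e_X.$$
By induction and the second identity, $e_X$ is real. By symmetry, so is $e_Z$. The first identity finishes the proof. ∎

#### Step 4: Combine irreducible components.

**Lemma 8.** *Stationarity of a rational pair $(K,W)$ is decidable in polynomial time.*

*Proof.* Let $L(K)$ be the span of all inverses $R=(Y+K)^{-1}$ with $Y$ real and diagonal. We have $\det(Y+K+\tau W)=\det(Y+K)(1+\tau\operatorname{tr}(WR))$. Comparing coefficients in $Y$ shows that $(K,W)$ is stationary iff $\operatorname{tr}(WR)=0$ for all $R\in L(K)$. It thus suffices to compute a basis of $L(K)$.

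For irreducible $K$, Lemmas 4 and 7 describe the annihilator of $L(K)$ by polynomially many rational linear equations in $W$, one per principal minor of order at most four. Gaussian elimination then gives a basis.

For reducible $K$, permute the indices so that
$$K=\begin{pmatrix}K_1&B\\0&K_2\end{pmatrix},\qquad R=\begin{pmatrix}R_1&-R_1BR_2\\0&R_2\end{pmatrix},$$
with $K_1$ irreducible. Letting either part of $Y$ tend to infinity shows that $\mathrm{diag}(R_1,0)$ and $\mathrm{diag}(0,R_2)$ lie in $L(K)$. Hence $L(K)$ is the direct sum of $L(K_1)$, $L(K_2)$ and $\operatorname{span}(L(K_1)\,B\,L(K_2))$, each placed in its position.

Compute a basis of $L(K_2)$ recursively. Select a basis of the third space among the products $B_1BB_2$, where $B_1,B_2$ range over the first two bases. Each matrix that arises is a product of linearly many matrices of polynomial bit size, so the computation takes polynomial time. ∎

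### 4.3 Exact Disequality for Unisigned Blocks

When all coefficients have the same sign, end components can be eliminated.

**Lemma 9.** *For unisigned $Q$ and an arbitrary MDP, one can decide in polynomial time whether $f_Q$ is constant.*

*Proof.* Assume $Q\ge0$. Let $E$ be the set of non-absorbing states that lie in end components. Call $z\in E$ *relevant* if, for some $Q_{ij}>0$, a path leads from $s_i$ through $z$ to $T_j$. The path may repeat states, so relevance is easy to test.

If no state is relevant, make all states of $E$ absorbing. This preserves the values of $f_Q$ and yields a stopping MDP, to which Lemmas 3 and 8 apply.

If some $z$ is relevant, we show that $f_Q$ is not constant. Suppose that $f_Q\equiv\gamma$. Give every state of $E$ a new action *quit* that leads to a fresh absorbing state. For an MD scheduler $\sigma$ of this extension, define two MD schedulers of the original MDP:

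- $\sigma^+$ replaces each *quit* by an arbitrary original action.
- $\sigma^-$ agrees with $\sigma$ outside $E$, and on $E$ it stays inside the current maximal end component.

Under $\sigma^-$, no run that enters $E$ reaches a target. Under $\sigma$, no run that quits reaches a target. Since $Q\ge0$, it follows that
$$\gamma=f_Q(\sigma^-)\le f_Q(\sigma)\le f_Q(\sigma^+)=\gamma.$$

Every state of the extension has a path to an absorbing state. By Lemma 2, $f_Q=\gamma$ on its fully mixed schedulers. Take one, slightly increase the probability of *quit* at $z$, and scale down the other actions at $z$. No path to a target gains probability, and the path witnessing relevance loses some. So $f_Q$ strictly decreases, a contradiction. ∎

#### Overall algorithm.

**Theorem 2 (Upper bounds).** *If all blocks satisfy the applicable condition of Table 1, the problem is in PTIME. This holds even if the template and $\varepsilon$ are part of the input.*

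*Proof.* A property with $\ne$ is false iff every block is constant and the constants sum to $q$. Constancy is decided by Lemma 1, by Lemmas 3 and 8, or by Lemma 9. The constants are found by evaluating any scheduler.

For the other operators, all blocks are aligned. Lemma 1 gives the extrema $v^{\min}$ and $v^{\max}$ of the sum, which decide $\ge$, $>$ and $\not\approx_\varepsilon$.

For $\approx_\varepsilon$, switch from minimizing to maximizing schedulers one block at a time. Each switch raises the sum by at most $\|Q^k\|\le2\varepsilon$, so the sum cannot jump over $[q-\varepsilon,q+\varepsilon]$. The property therefore holds iff this interval meets $[v^{\min},v^{\max}]$. ∎

## 5 Complexity of the Remaining Templates

We first prove hardness for three basic forms and then embed them into every remaining template. Call an MDP *binary* if it is stopping and has exactly two absorbing states, $t$ and $\bot$. For states $u,v,a$ and an absorbing state $t$, let
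$$\Delta(\sigma)=\Pr\nolimits_u^\sigma(\Diamond\{t\})-\Pr\nolimits_v^\sigma(\Diamond\{t\}),\qquad g(\sigma)=\Pr\nolimits^\sigma_u(\Diamond\{a\}\wedge\Diamond\{t\}).$$
In a binary MDP,
$$g(\sigma)=\Pr\nolimits_u^\sigma(\Diamond\{a,\bot\})-\Pr\nolimits_u^\sigma(\Diamond\{\bot\})=\Pr\nolimits_u^\sigma(\Diamond\{a,\bot\})+\Pr\nolimits_u^\sigma(\Diamond\{t\})-1.\tag{7}$$

### 5.1 Basic Forms

**Theorem 3 (Gaps).** *It is strongly NP-hard to distinguish instances with $\Delta(\sigma)=1$ for some $\sigma$ from instances with*

*(a) $\Delta(\sigma)=0$ for all $\sigma$, on arbitrary MDPs;*

*(b) $|\Delta(\sigma)|\le2^{-N^\beta}$ for all $\sigma$, on acyclic binary MDPs with $N$ states, for any fixed $0<\beta<1$.*

By Theorem 2, the bound in (b) cannot be replaced by zero unless P = NP.

*Proof.* We reduce from 3-SAT with variables $x_1,\dots,x_n$ and $m$ clauses. Both constructions have a state for each literal and each clause. At a clause, the scheduler chooses one of its literals as the successor.

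(a) Add states $v$ and $u=u_1,\dots,u_{n+1}=t$, with the following transitions.

- At $u_i$, for $i\le n$, the scheduler moves to $x_i$ or to $\neg x_i$.
- At a literal of $x_i$, it chooses *true* and moves to $v$, or chooses *false* and moves to $u_{i+1}$.
- State $v$ moves to a uniformly random clause.

Given a satisfying assignment, let each literal choose its truth value. Let each $u_i$ choose a false literal, and each clause a true one. Then $u$ surely reaches $t$ and $v$ never does, so $\Delta=1$.

Now let the formula be unsatisfiable and fix $\sigma$. The run from $u$ is deterministic until it hits $v$ or $t$. If it hits $v$, then $\Delta(\sigma)=0$.

Otherwise, the run passes through every $u_i$ and reaches $t$. Then every variable has a literal that chooses *false*, and every such literal surely leads to $t$. The literals that choose *true* are consistent, so some clause moves to a literal that chooses *false*. Each round from $v$ therefore reaches $t$ with probability at least $1/m$, and otherwise returns to $v$. So $v$ reaches $t$ almost surely, and again $\Delta(\sigma)=0$.

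(b) Let $u$ move to a uniformly random clause. Let $v$ move to a uniformly random variable, where the scheduler chooses one of its two literals. At a literal, the scheduler moves to $t$ or to $\bot$.

A satisfying assignment gives $\Delta=1$: send the true literals to $t$ and the others to $\bot$, and let clauses choose true literals and variables false ones. Conversely, if $\Delta=1$, the literals sent to $t$ are consistent and meet every clause. If $\Delta=-1$, the same holds for the literals sent to $\bot$. The two probabilities in $\Delta$ are multiples of $1/m$ and $1/n$. So an unsatisfiable formula gives $|\Delta|\le1-1/\ell$, where $\ell=\max(m,n)$.

Connect $\ell^{k+1}$ copies in series, identifying $t$ and $\bot$ of each copy with $u$ and $v$ of the next. The overall $\Delta$ is the product of the values in the copies. It can thus be 1 for a satisfiable formula, and otherwise $|\Delta|\le2^{-\ell^k}$. Since $N=O(\ell^{k+2})$, it suffices to fix $k$ with $\beta(k+2)<k$ and to pad the formula so that $\ell$ is large. ∎

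**Lemma 10.** *The following are strongly NP-hard on binary MDPs:*

*(a) for fixed rational $0<\eta<1$, distinguishing $\exists\sigma.\ g(\sigma)\ge1-\eta$ from $g\equiv0$;*

*(b) for fixed $0\le\varepsilon<1/2$, deciding $\exists\sigma.\ \Pr^\sigma_u(\Diamond\{t\})\approx_\varepsilon1/2$.*

*Proof.* It is NP-hard to decide whether a digraph has two vertex-disjoint paths between two given pairs of vertices [7]. Join the end of the first pair to the start of the second through a new vertex $a$. This shows that it is NP-hard to decide whether a simple path leads from $u$ through $a$ to $t$.

Let the digraph have $n$ vertices and let $\theta\in\{1/2,1\}$. Make $t$ absorbing and add an absorbing state $\bot$. Every other vertex gets an action to $\bot$ and one action per outgoing edge. An edge action follows its edge with probability $1-\eta/n$, multiplied by $\theta$ at vertex $a$. With the remaining probability it moves to $\bot$. This MDP is binary.

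Under an MD scheduler, the run from $u$ follows a fixed walk until it drops to $\bot$. So $\Pr^\sigma_u(\Diamond\{t\})=0$ unless the walk is a simple path to $t$. For such a path, the probability lies in $[\theta(1-\eta),\theta]$ if the path contains $a$, and in $[1-\eta,1]$ otherwise. Every simple path to $t$ is followed by some scheduler.

Taking $\theta=1$ proves (a). Taking $\theta=1/2$ and $\eta<\min(2\varepsilon,1/2-\varepsilon)$ proves (b) for $\varepsilon>0$.

For $\varepsilon=0$, we use the proof of [1, Theorem 4]. It shows that $\exists\sigma.\ \Pr^\sigma_u(\Diamond\{s_a\})=\Pr^\sigma_u(\Diamond\{s_b\})$ is NP-hard on stopping MDPs with transition probabilities in $\{0,1/2,1\}$ and three absorbing states $s_a,s_b,s_\bot$. Put $t=s_a$ and $\bot=s_b$, and let $s_\bot$ move to each of them with probability $1/2$. The equality then becomes $\Pr^\sigma_u(\Diamond\{t\})=1/2$. ∎

### 5.2 General Templates

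We say that a block $Q$ *expresses* a function $h$ if the following holds for every sufficiently small rational $\delta>0$. The given MDP can be turned into an instance of $Q$ with $f_Q=\gamma+\delta h$, by adding a fixed gadget that has no choices. The gadget and $\gamma$ depend only on $Q$ and $\delta$. All gadgets below keep a stopping MDP stopping.

**Lemma 11.** *Let $Q$ be a block.*

*(a) If $Q$ is not aligned, it expresses $\Delta$ on binary MDPs, using absorbing targets.*

*(b) If $Q$ is neither aligned nor unisigned, it expresses $\Delta$ on arbitrary MDPs, using absorbing targets.*

*(c) If $Q$ has at least two columns, it expresses $\Delta$ and one of $\pm g$ on binary MDPs, using arbitrary targets.*

*Proof.* In each construction the initial states are fresh. Any probability we leave unspecified leads to a fresh absorbing state outside all targets.

(a) Some rows $i,i'$ are not positive multiples of each other. Both are nonzero, so there is a rational vector $d$ with $(Qd)_i>0>(Qd)_{i'}$. After scaling, $d=p-p'$ for vectors $p,p'$ with entries in $[0,1]$.

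Add an absorbing state $t_B$ for each set $B$ of columns, and let $T_j=\{t_B\mid j\in B\}$. Let $t$ move to a random $t_B$, where $B$ contains each $j$ independently with probability $p_j$. Let $\bot$ do the same with $p'$.

Let $s_i$ move to $u$ with probability $\mu=\delta/(Qd)_i$, and let $s_{i'}$ move to $v$ with probability $\mu'=-\delta/(Qd)_{i'}$. Then
$$f_Q=\mu\,(Qp')_i+\mu'(Qp')_{i'}+\delta\Delta.$$

(b) It suffices to find such a $d$ with $d\ge0$. We can then take $p'=0$ and modify only $t$, which gives $f_Q=\delta\Delta$ on any MDP.

Suppose that no $Qd$ with $d\ge0$ has entries of both signs. Then every column is nonnegative or nonpositive, and both kinds occur because $Q$ is not unisigned. The segment between columns $y\ge0$ and $y'\le0$ lies in the union of the closed positive and negative orthants, which meet only in 0. Being connected, the segment contains 0, so $y'$ is a multiple of $y$. Hence all columns are multiples of one vector $y\ge0$. As $Q$ has no zero row, $y$ is positive and $Q$ is aligned, a contradiction.

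(c) Choose nonzero entries $Q_{ij}$ and $Q_{i'j'}$ with $j\ne j'$, where $i=i'$ is allowed. Let $\xi,\xi'\in\{1,-1\}$ be their signs. Add states $u'$ and $v'$ that move to $u$ and $v$, respectively. Let $s_i$ move to $u'$ with probability $\delta/|Q_{ij}|$, and let $s_{i'}$ move to $v'$ with probability $\delta/|Q_{i'j'}|$.

For sets $T,T'$ of original states, put $T_j=T\cup\{v'\}$ and $T_{j'}=T'\cup\{u'\}$, and leave all other targets empty. A run through $u'$ has already reached $T_{j'}$, and a run through $v'$ has already reached $T_j$. Thus
$$f_Q(\sigma)=\text{const}+\delta\big(\xi\Pr\nolimits_u^\sigma(\Diamond T)+\xi'\Pr\nolimits_v^\sigma(\Diamond T')\big).$$

To express $\Delta$, take $T=\{t\}$ if $\xi=1$ and $T=\{\bot\}$ otherwise. Take $T'=\{\bot\}$ if $\xi'=1$ and $T'=\{t\}$ otherwise.

To express $\xi g$, take $v=u$ and $T=\{a,\bot\}$. Take $T'=\{t\}$ if $\xi=\xi'$ and $T'=\{\bot\}$ otherwise, and apply (7). ∎

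**Theorem 4 (Lower bounds).** *If some block violates the applicable condition of Table 1, the problem is strongly NP-hard.*

*Proof.* Let $Q$ be such a block, and give all other blocks empty targets.

*First two rows.* Suppose that $Q$ is not aligned, or that targets are arbitrary and $Q$ has at least two columns. Theorem 3(b) and Lemma 11(a) or (c) give stopping instances with $f_Q=\gamma+\delta\Delta$, in which either $\Delta=1$ is attained or $|\Delta|\le1/2$ always. The following thresholds distinguish the two cases.

| Operator | $\ge$ | $>$ | $\approx_\varepsilon$ | $\not\approx_\varepsilon$, with $0<\delta\le\varepsilon$ |
|---|---|---|---|---|
| $q$ | $\gamma+\delta$ | $\gamma+\delta/2$ | $\gamma+\delta+\varepsilon$ | $\gamma+\delta/2-\varepsilon$ |

It remains to treat $\approx_\varepsilon$ for aligned $Q$ with $\|Q\|>2\varepsilon$. Each column of $Q$ is then positive or negative. In a binary MDP, let all initial states be $u$. Use the target $\{t\}$ for positive columns and $\{\bot\}$ for negative ones. Then $f_Q(\sigma)=\gamma+\|Q\|\Pr^\sigma_u(\Diamond\{t\})$ for a constant $\gamma$. Take $q=\gamma+\|Q\|/2$ and apply Lemma 10(b) with tolerance $\varepsilon/\|Q\|<1/2$.

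*Last two rows.* If targets are arbitrary and $Q$ has at least two columns, apply Lemmas 10(a) and 11(c) with $q=\gamma$. These instances are stopping. In the only remaining case, MDPs are unrestricted and $Q$ is neither aligned nor unisigned. (For a single column, these two notions coincide.) Apply Theorem 3(a) and Lemma 11(b) with $q=0$. ∎

This completes the proof of Theorem 1. The properties in [1, Table 1] have threshold zero, so we treat them separately.

**Corollary 1.** *Fix $0\le\varepsilon<1$ and ${\trianglerighteq}\in\{\ge,>,\not\approx_\varepsilon\}$. Over MD schedulers, the following are strongly NP-complete:*

*(a) $\exists\sigma.\ \Pr^\sigma_{s_1}(\Diamond T)\trianglerighteq\Pr^\sigma_{s_2}(\Diamond T)$, even if $T$ consists of one absorbing state;*

*(b) $\exists\sigma.\ \Pr^\sigma_s(\Diamond T_1)\trianglerighteq\Pr^\sigma_s(\Diamond T_2)$, even on stopping MDPs;*

*(c) $\exists\sigma.\ \Pr^\sigma_s(\Diamond T_1)\approx_\varepsilon\Pr^\sigma_s(\Diamond T_2)$.*

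*Moreover, $\exists\sigma_1,\sigma_2.\ \Pr^{\sigma_1}_{s_1}(\Diamond T_1)\approx_\varepsilon\Pr^{\sigma_2}_{s_2}(\Diamond T_2)$ is strongly NP-complete for $\varepsilon<1/2$ and in PTIME for $\varepsilon\ge1/2$.*

*Proof.* (a) Theorem 3(a) covers $>$ and $\not\approx_\varepsilon$. For $\ge$, let $s_1$ toss a fair coin between $u$ and a fresh absorbing state, and let $s_2$ toss one between $v$ and $t$. The difference becomes $(\Delta-1)/2$.

(b) Use (7) and Lemma 10(a) with $\eta<\min(1/2,1-\varepsilon)$. For $\ge$, let $s$ move to $u$ with probability $2/3$, and otherwise to a fresh absorbing state in $T_2\setminus T_1$. The difference becomes $(2g-1)/3$.

(c) Use Lemma 10(b) with tolerance $\varepsilon/2$, $T_1=\{t\}$ and $T_2=\{\bot\}$.

For the last claim, hardness follows from Lemma 10(b) by making the second probability constantly $1/2$. The upper bound is Theorem 2. ∎

## 6 Related Work

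**Relational properties.** The closest work is [1]. Its hardness results over MD schedulers concern exact equality, and approximate equality with an exponentially small tolerance. We reuse its reduction in Lemma 10(b), and Lemma 1 is a direct consequence of its algorithm. The follow-up [2] adds Büchi objectives and conjunctions, and again reports hardness of equality properties together with tractable fragments. We know of no earlier classification of the MD problem.

**Comparing MDPs.** Kiefer and Tang [8] decide in polynomial time whether some memoryless scheduler makes two labelled MDPs trace-inequivalent, and show that MD witnesses suffice. Theorem 3(a) shows that the MD question becomes hard when only eventual reachability is observed. Before amplification, our gadget for Theorem 3(b) is a variant of their reduction from Set Splitting to total variation distance one. Hardness of attaining $\Delta=1$ is thus essentially implicit in their work.

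**Principal minors.** Chatterjee et al. [9] test in deterministic polynomial time whether two matrices have the same principal minors. They use cuts, of which our splits are the dual-number version. Aravind et al. [6] show that minors of order at most four suffice for dense matrices with a rank-one extension property, which they obtain by passing to $(Y+K)^{-1}$. Steps 2 and 3 take this plan from them. Their theorem is stated over fields, so we proved the dual-number analogue directly. The local search in Lemma 4 follows Geelen's method for matrix completion [10], and the basis propagation in Lemma 8 follows Raz and Shpilka [11].

## 7 Conclusion

Disequality over MD schedulers is strongly NP-complete already for two initial states and one absorbing target. With the threshold in the input, every fixed template is in PTIME or strongly NP-complete. Unless P = NP, the tractable cases of [1] for inequality and approximate disequality extend only to aligned blocks, which amount to a random initial state. Exact disequality with absorbing targets extends further, to unisigned blocks and to all stopping MDPs.

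We have not classified templates with a fixed threshold beyond Corollary 1, nor templates that force different schedulers to share initial states or targets. The corresponding classification over memoryless randomized schedulers is also left open.

## References

1. L. Gerlach, T. Winkler, E. Ábrahám, B. Bonakdarpour, S. Junges. Efficient Probabilistic Model Checking for Relational Reachability. arXiv:2505.16357, 2025.
2. L. Gerlach, T. Winkler, E. Ábrahám, B. Bonakdarpour, S. Junges. Tractable Hyperproperties for MDPs. arXiv:2604.06859, 2026.
3. O. Dobe, E. Ábrahám, E. Bartocci, B. Bonakdarpour. HyperProb: A Model Checker for Probabilistic Hyperproperties. FM 2021.
4. R. Andriushchenko, E. Bartocci, M. Češka, F. Pontiggia, S. Sallinger. Deductive Controller Synthesis for Probabilistic Hyperproperties. QEST 2023.
5. C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
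6. A. Aravind, A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj, C. Saha. Learning Read-Once Determinants and the Principal Minor Assignment Problem. arXiv:2603.04255, 2026.
7. S. Fortune, J. Hopcroft, J. Wyllie. The Directed Subgraph Homeomorphism Problem. *Theoretical Computer Science* 10, 1980.
8. S. Kiefer, Q. Tang. Comparing Labelled Markov Decision Processes. FSTTCS 2020. arXiv:2009.11643.
9. A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj. Characterizing and Testing Principal Minor Equivalence of Matrices. STOC 2025. arXiv:2410.01961.
10. J. F. Geelen. Maximum Rank Matrix Completion. *Linear Algebra and its Applications* 288, 1999.
11. R. Raz, A. Shpilka. Deterministic Polynomial Identity Testing in Non-Commutative Models. *Computational Complexity* 14, 2005.
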